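\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fy}{f^{\mathrm{yes}}}
\newcommand{\fn}{f^{\mathrm{no}}}

\title{Hidden Rectangles: A $2^{\Omega(n)}$ Lower Bound for Testing\\
Monotone Submodularity and $k$-Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that testing whether a set function on $n$ elements is monotone and
submodular requires $2^{\Omega(n)}$ value queries. The bound holds at constant
Hamming distance, for adaptive testers with two-sided error. Each property
alone is much easier: monotonicity can be tested with $O(n)$ queries, and
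submodularity with $2^{O(\sqrt n\log n)}$. The same lower bound holds for
$k$-submodularity for every fixed $k\ge2$, which gives a negative answer to the
question of Haris and Palit on subexponential testers. Both bounds are optimal
up to the constant in the exponent. The proof divides the cube into cells that
carry independent games, and in which the uniform distribution concentrates near
an error-correcting code. Violations are then hidden among distant codewords.
\end{abstract}

\section{Introduction}
Monotone submodular functions are standard objectives for subset selection in
machine learning, with influence maximization as a leading example
\cite{NWF,KKT}. When each selected item also receives one of $k$ types, the
corresponding class is that of $k$-submodular functions \cite{HK12,OY}.
Algorithms usually access these objectives through a value oracle, and their
guarantees presuppose that the oracle belongs to the class. Property testing
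asks how many queries are needed to distinguish such an oracle from one that
must be changed on an $\varepsilon$ fraction of its inputs. For submodularity
the question goes back to \cite{PRR}.

The two defining conditions can each be tested with subexponentially many
queries. Monotonicity needs $O(n/\varepsilon)$ \cite{CS}, and Seshadhri and
Vondr\'ak \cite{SV} test submodularity with
$(1/\varepsilon)^{O(\sqrt n\log n)}$; see \cite{PY} for recent lower bounds.
These testers do not combine, because the repair that restores submodularity can
destroy monotonicity. Haris and Palit \cite{HP} meet the same conflict between
the two local conditions that characterize $k$-submodularity. They give a tester
for each condition, and ask whether $k$-submodularity itself has a
subexponential tester in Hamming distance \cite[Section 1.4]{HP}.

We show that neither monotone submodularity nor $k$-submodularity has such a
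tester. For fixed $k$ and a small constant distance, both have query complexity
$2^{\Theta(n)}$. To our knowledge, no lower bound beyond $2^{O(\sqrt n\log n)}$
was known for either property. The exponential bound of \cite{CH} concerns the
smaller class of coverage functions and a different distance. In $\ell_p$
distance, bounded submodular functions can be tested with constantly many
queries \cite{BB}.

Our construction resembles the treatment of inactive players in the attribution rule
ESENSC of Hiraki, Ishihara, Kongo and Shino \cite{HIKS}. Their rule is specified
piece by piece, one piece for each set of boundary-active players, and their
marginality axiom never compares different pieces. In their Remark 1, they
obtain an impossibility from a game in which all players look null at the
inspected coalitions although the grand coalition has a surplus. Both
features have analogues in our games. We build a submodular
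game piece by piece, with no constraint linking the pieces. Within a piece, we
plant players who look null at typical coalitions, together with a surplus that
they cannot account for.

Several ingredients are borrowed. Lemma \ref{boundary} adapts
\cite[Lemma 3.5]{SV} and its proof. The distance of random sparse parity checks
is due to Gallager \cite{Gal}, and the clustering of their solutions is familiar
from \cite{MRZ}. Hiding a set behind a saturation threshold follows
\cite{GHIM,BH}. Exponential lower bounds from distant hidden pairs are known in
distribution-free monotonicity testing \cite{HK07}, where the adversary chooses
the distribution. Here the distribution is uniform, and obtaining distant
clusters from it is the main difficulty.

The paper thus contributes three things. The first is a way to turn the uniform
distribution into a clustered one while preserving monotone submodularity. The
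second is a violation that involves four clusters and cannot be found from any
one of them. The third is the resulting lower bound for both classes.
Section \ref{prelim} fixes notation. Sections \ref{cells} and \ref{rect} give the
construction, Section \ref{main} states the theorem, and Section \ref{concl}
concludes. Proofs are in the appendix.

\section{Submodular Games and Testers}\label{prelim}
Let $N$ be a set of $n$ players. A game $f:2^N\to\mathbb R$ is \emph{monotone} if
$f(S)\le f(T)$ whenever $S\subseteq T$. It is \emph{submodular} if
$f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T$. It suffices to check this on
squares $S,\,S+j,\,S+j',\,S+j+j'$. We call $f$ supermodular if $-f$ is
submodular, and modular if it is both.

For $k\ge2$, a function $F:\{0,\dots,k\}^N\to\mathbb R$ is
\emph{$k$-submodular} if
\[
F(\xi)+F(\xi')\ge F(\xi\sqcap\xi')+F(\xi\sqcup\xi')\qquad\text{for all }\xi,\xi'.
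\]
Both operations give $0$ in a coordinate where $\xi$ and $\xi'$ are nonzero and
different. In the other coordinates they give the minimum and the maximum,
respectively.

The distance between two functions is the fraction of inputs on which they
differ. An \emph{$\varepsilon$-tester} for a class is a randomized, possibly
adaptive algorithm. It accepts every member, and rejects every function at
distance more than $\varepsilon$ from all members, each with probability at
least $2/3$.

Throughout, $k\ge1$ is fixed, with $k=1$ standing for games, and $n\to\infty$.
Let $p=k/(k+1)$, and let $\mu$ be the distribution of a coalition that contains
each player independently with probability $p$. For games we write
$\dist(f,h)=\mu\{S:f(S)\ne h(S)\}$, and $[a]_+=\max(a,0)$.

The following lemma says that a submodular game which vanishes on most interior
coalitions cannot have positive worth at the grand coalition.

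\begin{lemm}[Boundary lemma]\label{boundary}
Let $D$ be a set of players, some of whom are arranged in disjoint groups of
size at least $2$. Let $S\subseteq D$ contain each player with probability $p$,
conditioned on containing no entire group. If $h:2^D\to\mathbb R$ is submodular
and $h(D)>0$, then $\Pr[h(S)\ne0]\ge(1-p)/2$.
\end{lemm}

\section{Cells with Clustered Coalitions}\label{cells}
\subsection{Gluing Independent Games}
\begin{defi}
A \emph{ranked partition} divides $2^N$ into cells, each with an integer rank,
so that:
\begin{enumerate}[label=(\roman*),nosep]
\item $S+j$ lies either in the cell of $S$ or in a cell of higher rank;
\item if $S+j$ and $S+j'$ lie in the cell of $S$, then so does $S+j+j'$.
\end{enumerate}
\end{defi}

\begin{lemm}[Gluing]\label{glue}
Let $\rho(S)$ be the rank of the cell of $S$ in a ranked partition. Let
$\varphi:2^N\to[1,H]$ and $0<\tau\le1$. Suppose that
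$\varphi(S)-\varphi(S+j)\ge\tau$ whenever $S$ and $S+j\neq S$ share a cell, and
that $\varphi$ is supermodular on every square inside a cell. If
$\Lambda\ge2H/\tau$, then $f(S)=-\Lambda^{-\rho(S)}\varphi(S)$ is monotone and
submodular.
\end{lemm}

\subsection{Active Variables and Checks}
Fix $\kappa=10^{-3}$, $\delta=10^{-4}$, and the field $\F$ with $q=2^{10^6}$
elements. A \emph{region} has $m$ variables. Variable $i$ owns $q$ disjoint
groups $B_{i,a}$, $a\in\F$, of $g$ players each. For a coalition $S$ of the
region, define the list of $i$ and the excess of a group by
\[
L_i(S)=\{a:B_{i,a}\subseteq S\},\qquad
e_{i,a}(S)=\frac{|S\cap B_{i,a}|-pg}{(1-p)g}.
\]
A full group has excess $1$, and a random group has excess near $0$. Variable
$i$ is \emph{active} if $L_i(S)\ne\emptyset$, and \emph{ambiguous} if
$|L_i(S)|\ge2$. A \emph{word} of $S$ is a choice of $s_i\in L_i(S)$ for the
active variables.

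A \emph{check} $c$ consists of a set $I_c$ of variables, coefficients
$\gamma_{c,i}\in\F$, and a right-hand side $\gamma_c\in\F$. It is \emph{blurred}
at $S$ if $I_c$ contains an ambiguous variable. It is \emph{violated} if it is
not blurred and
\[
\sum_{i\in I_c,\ i\text{ active}}\gamma_{c,i}s_i\ne\gamma_c .
\]
Given a family of checks, a variable is \emph{free} if it is active and lies in
no violated check. The players of free variables are free, and all others are
\emph{frozen}. Two coalitions are in the same \emph{class} if they have the same
active variables, the same violated checks, and the same frozen members.

Rank the classes lexicographically by the numbers of active variables,
unviolated checks, and frozen members. This is a ranked partition. Indeed, if
adding a player leaves the active set unchanged, it can remove violated checks
but cannot create any. Hence adding a frozen player raises the rank. Adding a
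free player affects neither the active set nor a violated check, so it preserves
the class.

Fix a class, let $U$ be its set of free variables, and put $u=|U|$. Each
unviolated check gives a linear form
$z\mapsto\sum_{i\in I_c\cap U}\gamma_{c,i}z_i$ on $\F^U$. The \emph{code} $C$ of
the class is the common kernel of these forms. From now on words are restricted
to $U$, and the weight of a vector is its number of nonzero coordinates.

\begin{defi}\label{typical}
Given $\eta>0$, a class is \emph{good} if $\eta m\le u\le m/2$,
$\dim C\ge\kappa u$, and the following \emph{gap property} holds: if at most
$\kappa u$ of the forms are nonzero at $z\in\F^U$, then $z$ has weight at most
$\delta u$ or at least $(1-4\kappa)u$.

A coalition $S$ is \emph{typical} if its class is good, at most $\kappa u/2$
checks are blurred, and
\[
\sum_{i\in U}\sum_{a\ne s_i}|e_{i,a}(S)|\le\delta u
\]
for a word $s$ of $S$. The sum does not depend on the choice of the word.
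\end{defi}

\begin{lemm}\label{code}
There are constants $g\ge2$ and $\eta>0$, depending only on $k$, and for each
$m$ a family of checks, such that a $\mu$-random coalition is typical with
probability $1-o(1)$.
\end{lemm}

\subsection{Clusters}
Fix a good class that contains typical coalitions. For $w\in C$, let
$\sigma_w(S)$ be obtained by exchanging the contents of $B_{i,a}$ and
$B_{i,a+w_i}$, for every $i\in U$ and every pair $\{a,a+w_i\}$ that meets
$L_i(S)$. Here all groups are identified with $\{1,\dots,g\}$. Since $\F$ has
characteristic $2$, these pairs are disjoint and $\sigma_w$ is an involution. It
preserves $|S|$ and translates each list by $w_i$. It therefore preserves $\mu$,
the class, and typicality.

Consider all words of typical coalitions of the class. At most $\kappa u$ forms
are nonzero at the difference of two such words, since a check blurred at
neither coalition is satisfied by both. By the gap property, two words either
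differ in at most $\delta u$ positions or agree in at most $4\kappa u$. The
first relation is thus an equivalence, and we call its classes \emph{clusters}.

Choose a set $\mathcal K$ of representatives, one word from each cluster. The
\emph{location} of a typical $S$ is the representative of its words. This is
well defined because $S$ has at most $\delta u$ ambiguous variables.
Translations by $C$ permute the clusters, and we write $x\oplus w$ for the
representative of $x+w$. A typical $S$ located at $x$ satisfies
\begin{equation}\label{near}
\sum_{i\in U}\sum_{a\ne x_i}|e_{i,a}(S)|\le2\delta u .
\end{equation}
Finally, put $G(x)=\bigcup_{i\in U}B_{i,x_i}$.

\section{Hidden Rectangles}\label{rect}
\subsection{Visible Coalitions}
Divide $N$ into two regions with $m=\lfloor n/(2qg)\rfloor$ variables each. The
$O(1)$ remaining players are treated as frozen players of the first region. A
class of $2^N$ is now a product of two classes, ranked by the sum of their
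ranks. A coalition is typical if both parts are, and its location lies in
$\mathcal K_1\times\mathcal K_2$. The subscript $r\in\{1,2\}$ indicates the region.

A coalition is \emph{visible} if it contains a typical coalition of its own
class. The visible coalitions of a class form one cell, and every other
coalition is a cell by itself. To rank a cell, multiply the rank of its class by
$n+2$, and add $n+1$ for a visible cell or $|S|$ for any other cell $\{S\}$.
This is again a ranked partition, and we denote its rank function by $\rho$.

Fix a visible cell. For a union $D$ of free groups, let $e_Z(D)$ be the sum of
$e_{i,a}(Z)/u_r$ over its groups, where $r$ is the region of the group. Let
$e_Z^+(D)$ be the sum of the positive terms. The function $Z\mapsto e_Z(D)$ is
modular and monotone. For visible $Z$, the negative terms over all free groups
total at least $-2\delta$.

A visible $Z$ is \emph{light} if, in each region, the free players have
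$e_Z^+\le3$. A light $Z$ \emph{carries} $x\in\mathcal K_r$ if
$e_Z^+(G(x))\ge3/4$, and \emph{touches} $x$ if $e_Z^+(G(x))\ge1/32$. Other
coalitions carry and touch nothing. A typical coalition is light and carries its
location. It touches no other representative, by \eqref{near} and
$4\kappa+2\delta<1/32$.

\begin{lemm}\label{spread}
Let $Z$ be visible and $r\in\{1,2\}$.
\begin{enumerate}[label=(\roman*),nosep]
\item $Z$ carries at most four members of $\mathcal K_r$.
\item For fixed $x\in\mathcal K_r$ and uniform $w\in C_r$, the probability that
$Z$ touches $x\oplus w$ is at most $2^{-\eta m}$.
\end{enumerate}
In particular, $\Pr[x\oplus w=x]\le2^{-\eta m}$ and $|\mathcal K_r|\ge2^{\eta m}$.
\end{lemm}

\subsection{The Game of a Rectangle}
A random \emph{rectangle} $R$ consists of independent uniform
$x_r\in\mathcal K_r$ and $w_r\in C_r$ for $r=1,2$. Put $y_r=x_r\oplus w_r$. The
\emph{corners} of $R$ are the pairs in $\{x_1,y_1\}\times\{x_2,y_2\}$. Each
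corner is uniform on $\mathcal K_1\times\mathcal K_2$ and independent of
$(w_1,w_2)$. Let
\[
E_0=\bigcup_{r=1,2}\bigl(G(x_r)\setminus G(y_r)\bigr),\qquad
E_r=G(y_r)\setminus G(x_r)\quad(r=1,2),
\]
and let $E_*$ be the set of free players outside all four sets $G(x_r),G(y_r)$.
With $\theta=1/8$, define
\begin{equation}\label{bump}
b_R(Z)=\Bigl[\,4\theta-e_Z(E_*)-\sum_{l=0}^{2}\min\{\theta,e_Z(E_l)\}\Bigr]_+ .
\end{equation}
Taking the minimum with a constant preserves monotone submodularity, so $b_R$ is
nonincreasing and supermodular. We split it as $b_R=b_R^++b_R^-$, where
$b_R^+(Z)=b_R(Z)$ if $Z$ carries $x_1$ or $x_2$, and $b_R^+(Z)=0$ otherwise. The
next lemma shows that no corner reveals the whole rectangle.

\begin{lemm}\label{views}
Let $Z$ be visible.
\begin{enumerate}[label=(\roman*)]
\item If $b_R(Z)>0$, then every typical $S\subseteq Z$ of the same class is
located at a corner of $R$, and $Z$ carries both words of that corner.
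\item If $Z$ does not touch $y_2$, then $b_R^-(Z)=0$ and $b_R^+(Z)=\beta_2(Z)$, where
\[
\beta_2(Z)=\mathbf 1[Z\text{ carries }x_2]\,
\bigl[3\theta-\min\{\theta,e_Z(E_1)\}-e_Z(E_*\cup E_2)\bigr]_+ .
\]
The function $\beta_2$ is determined by $(x_1,y_1,x_2)$. The same holds with the
regions exchanged.
\item If $Z$ touches neither $x_1$ nor $x_2$, then $b_R^+(Z)=0$ and
$b_R^-(Z)=\beta_0(Z)$, where
\[
\beta_0(Z)=\mathbf 1[Z\text{ carries }y_1\text{ and }y_2]\,
\bigl[2\theta-e_Z(E_*\cup E_0)\bigr]_+ .
\]
The function $\beta_0$ is determined by $(y_1,y_2)$.
\end{enumerate}
\end{lemm}

\subsection{Two Random Games}
Independently in each visible cell, put $K=|\mathcal K_1||\mathcal K_2|$ and draw
independent rectangles $R_j$ for $1\le j\le K/64$. For the game $\fy$, let
$R_j'=R_j$. For the game $\fn$, let the $R_j'$ be further independent
rectangles. In both cases set
\begin{equation}\label{phi}
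\varphi(Z)=1+\delta\Bigl(1-\frac{|Z|}{n}\Bigr)
+\sum_j\bigl(b^+_{R_j}(Z)+b^-_{R'_j}(Z)\bigr)
\end{equation}
on the cell, and set $\varphi=1$ on coalitions that are not visible. The game is
$-\Lambda^{-\rho}\varphi$, with $\Lambda=2^{n+1}n/\delta$. Since $K\le2^n$ and
$b_R\le1$ on visible coalitions, $1\le\varphi\le2^n$. By Lemma \ref{glue}, $\fy$
is always monotone and submodular.

Informally, $\fn$ fails for the following reason. Up to scaling and shifting, its
worth is about $-3\theta$ at $(x_1,x_2)$, $-2\theta$ at the two mixed corners,
and $0$ at $(y_1,y_2)$. At $(y_1,x_2)$ the players of $G(x_1)$ look null, and
likewise at the other mixed corner. Submodularity then caps the worth of the
union of all four corners at about $-2\theta-2\theta+3\theta=-\theta$. But this
union contains the corner of worth $0$.

\section{The Lower Bound}\label{main}
\begin{theo}\label{thm}
For every $k\ge1$ there is $c_k>0$ such that the following holds for all large
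$n$ and all $\varepsilon\le1/(3000k)$.
\begin{itemize}
\item \textbf{Monotone submodularity} ($k=1$). Every $\varepsilon$-tester for
monotone submodular games on $n$ players makes at least $2^{c_1n}$ queries.
\item \textbf{$k$-submodularity} ($k\ge2$). Every $\varepsilon$-tester for
$k$-submodular functions on $\{0,\dots,k\}^n$ makes at least $2^{c_kn}$ queries.
\end{itemize}
\end{theo}

Reading the whole function takes $(k+1)^n$ queries, so both problems have query
complexity $2^{\Theta(n)}$. The bound does not rely on infinite precision. The
ranks are polynomial in $n$ and all values are rational. After a common shift
and scaling, the hard games therefore vanish at $\emptyset$ and take integer
values with polynomially many bits.

Appendix F deduces the theorem from two propositions. The first locates the
surplus that no nearby submodular game can account for. The second shows that
few queries cannot reveal it.

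\begin{prop}\label{far}
With probability $1-o(1)$ over $\fn$, there are a family $\mathcal G$ with
$\mu(\mathcal G)\ge1/130$ and coalitions $T(S)\supseteq S$, $S\in\mathcal G$,
such that every submodular game $h$ satisfies
\[
\mu\{S\in\mathcal G:\ h(T(S))\ge\fn(S)\}\le5(k+1)\dist(\fn,h)+o(1).
\]
The term $o(1)$ does not depend on $h$.
\end{prop}

\begin{prop}\label{indist}
For any algorithm making at most $t$ queries, the probabilities of accepting
$\fy$ and $\fn$ differ by $O(t^3\,2^{-\eta m})$.
\end{prop}

\section{Conclusion}\label{concl}
Monotone submodularity and $k$-submodularity are defined by inequalities on at
most four points, yet testing either takes $2^{\Theta(n)}$ queries. The conflict
between repair procedures observed in \cite{HP} is therefore an obstruction to
every tester. The constants $c_k$ that we obtain are extremely small, and the
true base of the exponential remains open. The hard games also use many widely
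separated scales, so the argument does not cover functions with polynomially
bounded integer values.

\section*{Appendix}
\subsection*{A. Proofs of Lemmas \ref{boundary} and \ref{glue}}
\textbf{Proof of Lemma \ref{boundary}:}
We use induction on $|D|$, the case $D=\emptyset$ being trivial. Let $B$ be a
group, or let $B=D$ if there are no groups.

Case (i): $h(D-j)\le0$ for some $j\in B$. By submodularity,
$h(A+j)-h(A)\ge h(D)-h(D-j)>0$ for every $A\subseteq D-j$, so one of $h(A)$ and
$h(A+j)$ is nonzero. Condition on $S-j$. Player $j$ is then present with
probability $p$, unless $B$ is a group and $B-j\subseteq S$. When $B$ is a group,
this exception is avoided with probability
$(1-p^{|B|-1})/(1-p^{|B|})\ge1/2$. As $p\ge1/2$, the bound follows.

Case (ii): $h(D-j)>0$ for all $j\in B$. If $B\subseteq S$, then $S=D$ and
$h(S)\ne0$. Otherwise, order $B$ and condition on its first player $j$ missing
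from $S$. The set $A$ of earlier players is present, and the later players of
$B$ are now unconstrained. Apply the induction hypothesis to
$S'\mapsto h(S'\cup A)$ on $D\setminus(A+j)$, whose grand coalition has worth
$h(D-j)>0$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{glue}:}
Put $\Phi=-f>0$, fix $S$, and let $a=\Lambda^{-\rho(S)}$. Then $\Phi(S)\ge a$,
while $\Phi\le\tau a/2$ on cells of higher rank. Hence $\Phi$ is nonincreasing.
It remains to show
\[
\Phi(S)+\Phi(S+j+j')\ge\Phi(S+j)+\Phi(S+j').
\]
If $S+j$ and $S+j'$ are both in the cell of $S$, the whole square is, and the
inequality is assumed. If only $S+j$ is, then
$\Phi(S)-\Phi(S+j)\ge\tau a\ge\Phi(S+j')$. If neither is, then
$\Phi(S)\ge a\ge\Phi(S+j)+\Phi(S+j')$. \qed

\subsection*{B. Proof of Lemma \ref{code}}
Define the constants
\[
d=\frac{4\ln q}{\delta},\qquad
\nu=e^{-(1-3\kappa/2)(q-1)d},\qquad
\lambda=\frac d\nu,\qquad
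\alpha=\Bigl(1-\frac{3\kappa}2\Bigr)q\nu .
\]
They do not depend on $g$, and $e^{-\lambda\alpha(1-1/q)}=\nu$. Let
$\bar m=m(1-(1-p^g)^q)$ be the expected number of active variables, and let
$\zeta=q^2\sqrt{k/g}$. We will take $g$ large, so that $\zeta$ is small. Below,
``with high probability'' means $1-o(1)$ as $m\to\infty$ with $g$ fixed.

\begin{claim}\label{noise}
With high probability, $S\sim\mu$ has $(1+o(1))\bar m$ active variables and
$\sum_{i\text{ active}}\sum_{a\ne s_i}|e_{i,a}(S)|\le\zeta\bar m$. In
particular, at most $\zeta\bar m$ variables are ambiguous.
\end{claim}
\noindent\textbf{Proof.}
Each $e_{i,a}$ has mean $0$ and variance $k/g$. The contribution of variable $i$
is at most $\sum_{a'}\mathbf 1[a'\in L_i]\sum_{a\ne a'}|e_{i,a}|$. Its
expectation is at most $q(q-1)p^g\sqrt{k/g}<\zeta\bar m/m$. The variables are
independent, so the law of large numbers applies. Each ambiguous variable
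contributes at least $1$. \qed

\medskip
Draw $M=\lfloor\alpha\bar m\rfloor$ independent checks. Each $I_c$ contains each
variable independently with probability $\lambda/\bar m$, and all coefficients
and right-hand sides are uniform in $\F$. Fix $S$ as in Claim \ref{noise}. The
\emph{status} of a check is blurred, violated, or neither. A check is blurred
with probability at most $\lambda\zeta$. If it is not, it is violated with
probability $1-1/q$, whatever its coefficients. Thus its status is independent
of its support and coefficients on the unambiguous variables.

\begin{claim}\label{counts}
Let $J$ be the number of unviolated checks. If $g$ is large enough, then with
high probability at most $\kappa u/2$ checks are blurred, and
\[
\nu\bar m/2\le u\le m/2,\qquad
(1-2\kappa)u\le J\le(1-\kappa)u,\qquad
\zeta\bar m\le\delta u/2 .
\]
\end{claim}
\noindent\textbf{Proof.}
The constants in $O(\zeta)$ below do not depend on $g$. With high probability,
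$(O(\zeta)+o(1))\bar m$ checks are blurred and
$J=(\alpha/q+O(\zeta)+o(1))\bar m$. Given the statuses, each unambiguous active
variable is free independently, with probability
$(1-\lambda/\bar m)^{M-J}=\nu+O(\zeta)+o(1)$. Hence
$u=(\nu+O(\zeta)+o(1))\bar m$ with high probability. Since
$\alpha/q=(1-3\kappa/2)\nu$, all assertions hold for small $\zeta$. \qed

\begin{claim}
With high probability, the class of $S$ has the gap property.
\end{claim}
\noindent\textbf{Proof.}
Condition on the statuses, on the violated checks, and on the parts of the other
checks that involve ambiguous variables. This determines $U$, and we assume the
bounds of Claim \ref{counts}. The unambiguous parts of the $J$ unviolated checks
remain independent, with their original distribution.

Let $z\in\F^U$ have weight between $\delta u$ and $(1-4\kappa)u$. It is nonzero
on at least $\delta u/2$ unambiguous variables. A check misses all of them with
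probability at most $e^{-\lambda\nu\delta/4}=1/q$. Otherwise the value of its
form at $z$ is uniform. So each form vanishes at $z$ with probability at most
$2/q$, independently. A failure of the gap property needs at least
$J-\kappa u\ge(1-3\kappa)u$ vanishing forms. By a union bound over $z$ and over
the set of these forms, its probability is at most
\[
2^uq^{(1-4\kappa)u}\cdot2^u(2/q)^{(1-3\kappa)u}\le(8q^{-\kappa})^u=o(1).
\]
\qed

Since $\dim C\ge u-J\ge\kappa u$, the three claims show that $S$ is typical with
high probability over $S$ and the checks, with $\eta=\nu\bar m/(2m)$. Averaging
gives a fixed family of checks. \qed

\subsection*{C. Proofs of Lemmas \ref{spread} and \ref{views}}
\textbf{Proof of Lemma \ref{spread}:}
We may assume that $Z$ is light, and we drop the index $r$.

(i) Distinct representatives satisfy $e_Z^+(G(x)\cap G(x'))\le4\kappa$. If $Z$
carried five, the union of their sets $G(x)$ would have
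$e_Z^+\ge15/4-40\kappa>3$.

(ii) Call a free group heavy if its excess is at least $1/128$. There are at most
$384u$ heavy groups. If $Z$ touches $x\oplus w$, then $G(x\oplus w)$ contains at
least $3u/128$ heavy groups. Hence $G(x+w)$ contains at least $u/64$.

Fix a family of at least $u/64$ heavy groups. The vectors $w\in C$ for which
$G(x+w)$ contains this family, if there are any, form a coset of a subspace $C'$
whose members vanish on at least $u/64>4\kappa u$ coordinates. By the gap
property, all members of $C'$ have weight at most $\delta u$. A subspace always
contains a vector whose weight is at least its dimension, so
$\dim C'\le\delta u$. The probability is therefore at most
$2^{384u}q^{-(\kappa-\delta)u}\le2^{-u}\le2^{-\eta m}$.

For the last assertion, apply (ii) to a typical coalition located at $x$. The
orbit of $x$ then has at least $2^{\eta m}$ elements. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{views}:}
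(i) The sets $E_*,E_0,E_1,E_2$ are disjoint, and the negative terms total at
least $-2\delta$. So $b_R(Z)>0$ implies $e_Z^+(E_*)<1/2+2\delta$, and $Z$ is light.
Let $s$ be a word of $S$ in region $r$. Every $i$ with
$s_i\notin\{x_{r,i},y_{r,i}\}$ contributes $1/u_r$ to $e_Z^+(E_*)$. Hence $s$
agrees with one of $x_r,y_r$ in more than $(1/4-\delta)u_r>4\kappa u_r$
positions, and lies in the cluster of that word. At least $(1-\delta)u_r$ groups
of that word are then full in $Z$, so $Z$ carries it.

(ii) If $Z$ does not carry $x_2$, then $b_R(Z)=0$ by (i). If it does, then
$e_Z(E_2)\le1/32<\theta$ and $e_Z(E_0)\ge3/4-1/32-2\delta>\theta$. Substituting
in \eqref{bump} gives the formula. The set $E_*\cup E_2$ consists of the free
players outside $G(x_1)\cup G(y_1)\cup G(x_2)$, so $\beta_2$ does not involve $y_2$.

(iii) We have $b_R^+(Z)=0$ by definition. By (i), $b_R(Z)=0$ unless $Z$ carries
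$y_1$ and $y_2$. In that case $e_Z(E_0)\le1/16<\theta$, while $e_Z(E_1)$ and
$e_Z(E_2)$ exceed $\theta$. This gives the formula. The set $E_*\cup E_0$ consists
of the free players outside $G(y_1)\cup G(y_2)$. \qed

\subsection*{D. Proof of Proposition \ref{far}}
Call $R_j$ \emph{isolated} if its four corners are distinct, and none is a corner
of another $R_{j'}$ or of any $R'_{j'}$ in its cell. Let $\mathcal G$ be the
family of typical coalitions located at the corner $(y_1,y_2)$ of an isolated
rectangle.

\begin{claim}
$\mu(\mathcal G)\ge1/130$ with probability $1-o(1)$.
\end{claim}
\noindent\textbf{Proof.}
Fix a location in a cell. It is the corner $(y_1,y_2)$ of $R_j$ with probability
$1/K$. Given this, the corners are distinct with probability $1-o(1)$, by Lemma
\ref{spread}. Each of the at most $K/32$ other rectangles shares a corner with
$R_j$ with probability at most $16/K$. The resulting events are disjoint for
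different $j$, so a typical coalition lies in $\mathcal G$ with probability at
least $1/128-o(1)$. By Lemma \ref{code},
$\mathbb E\,\mu(\mathcal G)\ge1/128-o(1)$.

Different cells contribute independently. Each visible cell has measure at most
$p^{m/2}$, because it fixes at least $m/2$ frozen players. Hence the variance of
$\mu(\mathcal G)$ is $o(1)$. \qed

\medskip
Let $S=S_1\cup S_2\in\mathcal G$, split by regions, and let $R$ be its
rectangle. Put $\bar S_r=\sigma_{w_r}(S_r)$. Let $D_r$ be the union of the free
groups $B_{i,a+w_{r,i}}$ of region $r$ with $a\in L_i(S)$ and
$a+w_{r,i}\notin L_i(S)$. Then $T_r=S_r\cup D_r$ contains both $S_r$ and
$\bar S_r$. Define
\[
T(S)=T_1\cup T_2,\qquad X=T_1\cup\bar S_2,\qquad
Y=\bar S_1\cup T_2,\qquad V=\bar S_1\cup\bar S_2 .
\]
We have $X\cup Y=T(S)$ and $X\cap Y=V$. By isolation, the three maps sending $S$
to $V$, to $S_1\cup\bar S_2$, and to $\bar S_1\cup S_2$ are injective on
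$\mathcal G$. They also preserve $\mu$.

When considering $S$, we apply the increasing map
$a\mapsto\Lambda^{\rho(S)}a+1+\delta$ to $\fn$ and $h$, and call the results
$\psi$ and $\tilde h$. By Lemma \ref{views}(i) and isolation, every typical $Z$
located at a corner of $R$ satisfies $\psi(Z)=\delta|Z|/n-b_R^+(Z)$. Lemma
\ref{views}(ii) and (iii) give
\begin{equation}\label{ends}
\psi(S)\ge0,\qquad\psi(V)\ge-3\theta-2\delta .
\end{equation}
If $Z$ is typical and located at $(y_1,x_2)$, then
$e_Z(E_1)\ge1-4\kappa-2\delta>\theta$, and $|e_Z(E_*\cup E_2)|\le4\delta$ by
\eqref{near}. At such $Z$, therefore, $\psi$ agrees with the modular function
\[
\ell(Z)=-2\theta+e_Z(E_*\cup E_2)+\delta|Z|/n .
\]

\begin{claim}\label{cheap}
$\ell(X)\le-2\theta+8\delta$.
\end{claim}
\noindent\textbf{Proof.}
By \eqref{near}, $e^+_{S_1\cup\bar S_2}(E_*\cup E_2)\le4\delta$. A group
$B_{i,a+w_{1,i}}$ of $D_1$ lies outside $G(x_1)$ only if $a\ne y_{1,i}$ or
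$y_{1,i}+w_{1,i}\ne x_{1,i}$. The first case occurs for at most $2\delta u_1$
groups, by \eqref{near}, and the second for at most $\delta u_1$ further groups.
So $e_X(E_*\cup E_2)\le7\delta$. \qed

\begin{claim}\label{fiber}
The coalitions $S\in\mathcal G$ with $\tilde h(X)>\ell(X)$ have measure at most
$2(k+1)\dist(\fn,h)+o(1)$.
\end{claim}
\noindent\textbf{Proof.}
The \emph{fiber} of $S$ consists of the coalitions that agree with
$S_1\cup\bar S_2$ outside $D_1$ and contain no entire group of $D_1$. All its
members have the same lists and the same class. These determine the location,
hence the rectangle, and hence $D_1$. So any two fibers are equal or disjoint,
and $X$ depends only on the fiber.

Suppose $\tilde h(X)>\ell(X)$. Apply Lemma \ref{boundary} to the submodular game
$A\mapsto(\tilde h-\ell)((X\setminus D_1)\cup A)$ on $D_1$. It shows that
$\tilde h\ne\ell$ on a fraction at least $1/(2(k+1))$ of the measure of the
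fiber. Each such coalition either is not typical or has $h\ne\fn$. Summing over
these fibers, and using Lemma \ref{code}, bounds their total measure by
$2(k+1)(\dist(\fn,h)+o(1))$. They contain the images $S_1\cup\bar S_2$ of all the
coalitions in question. \qed

\medskip
Claims \ref{cheap} and \ref{fiber} also hold for $Y$, with the regions exchanged.
Moreover, the coalitions $S$ with $h(V)\ne\fn(V)$ have measure at most
$\dist(\fn,h)$. Thus, outside a set of measure $5(k+1)\dist(\fn,h)+o(1)$,
submodularity and \eqref{ends} give
\[
\tilde h(T(S))\le\tilde h(X)+\tilde h(Y)-\tilde h(V)
\le-\theta+18\delta<0\le\psi(S).
\]
That is, $h(T(S))<\fn(S)$. \qed

\subsection*{E. Proof of Proposition \ref{indist}}
We first change one term of \eqref{phi} in one cell. Fix all other terms, all
other cells, and the coins of the algorithm. For a function $b$ on the cell, let
$A(b)\in\{0,1\}$ be the output when $b$ takes the place of the chosen term, and
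let $Q(b)$ be the set of queries made in the cell. If $b=b'$ on $Q(b)$, the two
runs coincide. Define
\[
\Delta(R,R')=A(b_R^++b_{R'}^-)-A(b_R^+)-A(b_{R'}^-)+A(0).
\]
For independent rectangles $R$ and $R'$,
\begin{equation}\label{second}
\mathbb E\,A(b_R^++b_R^-)-\mathbb E\,A(b_R^++b_{R'}^-)
=\mathbb E\,\Delta(R,R)-\mathbb E\,\Delta(R,R').
\end{equation}
A set of queries \emph{finds} a location if one query carries both its words. By
Lemma \ref{spread}(i), $t$ queries find at most $16t$ locations. By Lemma
\ref{views}(i), $b_R^+$ and $b_R^-$ vanish on queries that find no corner of $R$.

\begin{claim}\label{same}
$\Pr[\Delta(R,R)\ne0]=O(t^2\,2^{-\eta m}/K)$.
\end{claim}
\noindent\textbf{Proof.}
If $Q(0)$ finds no corner, all four runs coincide. Otherwise at least one of the
following cases occurs.

Case (i): $Q(0)$ finds $(x_1,x_2)$ or $(y_1,x_2)$. This has probability at most
$32t/K$. Condition on $(x_1,y_1,x_2)$. This fixes $\beta_2$ and $Q(\beta_2)$,
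and leaves $w_2$ uniform. By Lemma \ref{spread}(ii), no query in
$Q(0)\cup Q(\beta_2)$ touches $y_2$, except with probability $2t\,2^{-\eta m}$.
On these queries we then have $b_R^+=\beta_2$ and $b_R^-=0$. Hence
$A(b_R^++b_R^-)=A(\beta_2)=A(b_R^+)$ and $A(b_R^-)=A(0)$, so $\Delta(R,R)=0$.

Case (ii): $Q(0)$ finds $(x_1,y_2)$. This is symmetric to Case (i).

Case (iii): $Q(0)$ finds $(y_1,y_2)$. This has probability at most $16t/K$.
Condition on $(y_1,y_2)$. This fixes $\beta_0$, and $x_r=y_r\oplus w_r$ with
$w_r$ uniform. No query in $Q(0)\cup Q(\beta_0)$ touches $x_1$ or $x_2$, except
with probability $4t\,2^{-\eta m}$. Then $A(b_R^++b_R^-)=A(\beta_0)=A(b_R^-)$
and $A(b_R^+)=A(0)$, so $\Delta(R,R)=0$. \qed

\begin{claim}\label{diff}
$\Pr[\Delta(R,R')\ne0]=O(t^2/K^2)$.
\end{claim}
\noindent\textbf{Proof.}
If $Q(0)$ finds no corner of either rectangle, all runs coincide. It finds a
corner of $R$ with probability at most $64t/K$. Given $R$, the set
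$Q(0)\cup Q(b_R^+)$ finds a corner of $R'$ with probability at most $128t/K$. If
it finds none, adding $b_{R'}^-$ changes neither of these two runs, and
$\Delta(R,R')=0$. The case in which $Q(0)$ finds a corner of $R'$ is the same,
using $Q(0)\cup Q(b_{R'}^-)$. \qed

\medskip
We have $|\Delta|\le2$ and $K\ge2^{\eta m}$. By Claims \ref{same} and
\ref{diff}, the difference \eqref{second} is $O(t^2\,2^{-\eta m}/K)$ in absolute
value. Changing the at most $K/64$ terms one at a time shows that $t$ queries
distinguish the two distributions of a single cell with advantage
$O(t^2\,2^{-\eta m})$.

Since cells are independent, each can be sampled when the algorithm first enters
it. For $0\le i\le t$, let the $i$-th hybrid oracle follow $\fy$ in the first
$i$ visible cells entered, and $\fn$ in the later ones. Condition on the history
up to the moment when the $i$-th cell is entered. Hybrids $i-1$ and $i$ differ
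only in that cell, and the other cells can be simulated with private coins.
Their acceptance probabilities thus differ by $O(t^2\,2^{-\eta m})$. Summing
over $i$ completes the proof. \qed

\subsection*{F. Proof of Theorem \ref{thm}}
Assume that $\fn$ satisfies the conclusion of Proposition \ref{far}.

Case (i): $k=1$. Here $\mu$ is uniform. Let $h$ be monotone and submodular. If
$S\in\mathcal G$ and $h(S)=\fn(S)$, then $h(T(S))\ge\fn(S)$. Hence
$1/130\le11\dist(\fn,h)+o(1)$, and $\dist(\fn,h)>1/3000$ for large $n$.

Case (ii): $k\ge2$. Lift a game $f$ to $F(\xi)=f(\{j:\xi_j\ne0\})$. The supports
of $\xi\sqcap\xi'$ and $\xi\sqcup\xi'$ lie in the intersection and the union of
the two supports, respectively. So the lift of $\fy$ is $k$-submodular.

Let $F'$ be $k$-submodular, at distance $\varepsilon'$ from the lift of $\fn$.
For $\omega\in\{1,\dots,k\}^N$, let $\omega|_S$ equal $\omega$ on $S$ and $0$
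elsewhere. The game $h_\omega(S)=F'(\omega|_S)$ is submodular. If $\omega$ is
uniform and $S\sim\mu$, then $\omega|_S$ is uniform, so
$\mathbb E_\omega\dist(\fn,h_\omega)=\varepsilon'$.

Let $\omega'$ be obtained from $\omega$ by cyclically shifting every label
outside $S$. Then $(\omega',S)$ has the same distribution as $(\omega,S)$. For
$S\in\mathcal G$ and $T=T(S)$, both $\sqcap$ and $\sqcup$ send the pair
$\omega|_T,\omega'|_T$ to $\omega|_S$. Therefore
\[
h_\omega(T)+h_{\omega'}(T)\ge2h_\omega(S).
\]
If $h_\omega(S)=\fn(S)$, one of the two terms on the left is at least $\fn(S)$.
Averaging Proposition \ref{far} over $\omega$ gives
$1/130\le\varepsilon'+10(k+1)\varepsilon'+o(1)$. Hence
$\varepsilon'>1/(3000k)$ for large $n$.

In both cases, an $\varepsilon$-tester with $t$ queries gives a $t$-query
algorithm that accepts $\fy$ with probability at least $2/3$, and $\fn$ with
probability at most $1/3+o(1)$. By Proposition \ref{indist},
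$t=\Omega(2^{\eta m/3})$. Since $m=\lfloor n/(2qg)\rfloor$, the theorem holds
with $c_k=\eta/(7qg)$. \qed

\end{document}
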